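# Learning random monotone DNF by leaving one term out

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Jackson, Lee, Servedio and Wan that random monotone DNF of any polynomial size can be properly learned from uniform random examples in polynomial time. The proof compares the target with the formula obtained by deleting one term. The deleted term is independent of what remains, so Parseval's identity can replace the earlier analysis of how terms overlap. One argument covers every number of terms $t\le 2^{\sqrt n}$, and the running time is a fixed polynomial in $n$, $t$, $1/\epsilon$ and $1/\delta$.

## 1 Introduction

**1.1 Motivation and background.** The problem of learning DNF formulas from random examples goes back to Valiant [Val84]. No polynomial-time algorithm is known even when the formula is monotone and the examples are uniform. A recent preprint of Foroughmand-Araabi and Goliaei [FG26] gives a superpolynomial statistical query lower bound for this case. A *random* monotone DNF, however, can be learned in polynomial time. This paper gives a simple reason why.

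**1.2 Previous work.** For worst-case monotone DNF under the uniform distribution, see the algorithms of Verbeurgt [Ver90], Servedio [Ser04] and Feldman [Fel12].

Jackson and Servedio [JS06] learned random monotone DNF with up to $n^{2-\gamma}$ terms, for any fixed $\gamma>0$. Jackson, Lee, Servedio and Wan [JLSW11] reached every polynomial size. They show that a Fourier coefficient $\hat f(S)$ of suitable constant degree is large exactly when $S$ lies inside a term. Their proof classifies the ways in which other terms can cover $S$, and their algorithm then searches a hypergraph for cliques.

Sellie [Sel08] gave another proof, which also identifies the target exactly, and later treated non-monotone formulas [Sel09]. Her argument goes through a class of "well-behaved" formulas, defined by three conditions that limit how many terms share a set of variables. These are the only earlier proofs we know. Klivans, Lee and Wan [KLW10] also study the spectrum of random DNF, but their learner uses membership queries.

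**1.3 Our results.** We reprove the main theorem of [JLSW11]. The target is an OR of $t$ independent, uniformly random monotone terms of length $\lfloor\log_2 t\rfloor$.

**Theorem 1. [Informally]** *For every polynomially bounded $t(n)$ and every constant $c>0$, a random monotone $t(n)$-term DNF can be learned from uniform examples, with error $\epsilon$ and failure probability $n^{-c}$, in time $\mathrm{poly}(n,1/\epsilon)$. The hypothesis is a monotone DNF.*

The formal statement, which is somewhat stronger, is in Section 6. Beyond elementary probability, the proof uses only Parseval's identity and the inequalities of Hoeffding and Harris.

**1.4 Our technique.** Let $T$ be a term of $f$, let $g$ be $f$ with that term deleted, and let $u$ be the probability that $T$ is the only satisfied term. For every $S\subseteq T$,

$$\hat f(S)=\hat g(S)\pm u .$$

We bound $\hat g(S)$ without using the structure of $g$. Like any Boolean function, $g$ has few large Fourier coefficients. The random set $T$ is independent of $g$, so it is unlikely to contain any of the corresponding sets that exceed a certain constant size. A first-moment calculation shows that $u$ is not too small. Hence every subset of $T$ above that size, up to $T$ itself, has a large coefficient in $f$.

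The learner can therefore reach $T$ from a constant-size subset by adding one variable at a time. Sets that lie in no term may also have large coefficients, but we never have to rule them out. By Parseval's identity again, there are few of them.

Several ingredients are borrowed.

- That uniquely satisfying inputs drive $\hat f(S)$ is the starting point of [JLSW11]. The product lower bound on $u$ appears there and in [JS06].
- Growing sets with large coefficients, with Parseval's identity limiting the search, is the procedure of Kalai and Teng [KT08] for smoothed product distributions (see also [KST09]). It descends from [GL89, KM93], and chains of large coefficients are called staircases in [ABB+21].
- As in [JLSW11], the last step is the elimination algorithm [Val84], which we analyze by Occam's razor [BEHW87].

Our contribution is the leave-one-out argument showing that this search finds the terms of a random DNF. The principle behind it, that a fixed function correlates with few parities, is familiar from statistical query lower bounds [BFJ+94].

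## 2 Preliminaries

Throughout, $n\ge2$, $\log$ has base 2, and $x$ is drawn from the uniform distribution $U_n$ on $\{0,1\}^n$. For $S\subseteq[n]$ put $x_S=\prod_{v\in S}x_v$ and $\chi_S(x)=(-1)^{\sum_{v\in S}x_v}$. The Fourier coefficients of a function $g$ are $\hat g(S)=\mathbf E_x[g(x)\chi_S(x)]$. A *monotone DNF* is a formula $f=x_{T_1}\vee\dots\vee x_{T_t}$, with values in $\{0,1\}$. We call the sets $T_i$ its *terms*.

A learner receives independent examples $(x,f(x))$, where $f$ is drawn from a known distribution over formulas. It *learns* that distribution with parameters $\epsilon,\delta\in(0,1)$ if its output $h$ satisfies $\Pr_x[h(x)\ne f(x)]\le\epsilon$ with probability at least $1-\delta$ over $f$ and the examples.

We use three standard facts.

- **Parseval.** If $g$ takes values in $\{0,1\}$, then $\sum_S\hat g(S)^2=\mathbf E[g^2]\le1$. In particular, at most $\theta^{-2}$ sets $S$ have $|\hat g(S)|\ge\theta$.
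- **Hoeffding** [Hoe63]. The average of $m$ independent $[-1,1]$-valued random variables differs from its expectation by $\theta$ or more with probability at most $2e^{-m\theta^2/2}$.
- **Harris** [Har60, Kle66]. Let $A_1,\dots,A_r$ be subsets of a Boolean cube that are *decreasing*, that is, closed under changing 1s to 0s. Under the uniform distribution, $\Pr[\bigcap_jA_j]\ge\prod_j\Pr[A_j]$.

## 3 Fourier coefficients inside a term

Let $f$ be any monotone DNF with terms $T_1,\dots,T_t$. Define

$$f_i=\bigvee_{j\ne i}x_{T_j},\qquad u_i=\mathbf E_x[f(x)-f_i(x)].$$

The function $f-f_i$ is the indicator of the inputs that satisfy the $i$th term and no other, and $u_i$ is their probability.

**Lemma 2.** *Let $s\ge1$ and $\theta>0$. Suppose that for every $i$,*

**(A)** *$|\hat f_i(S)|<\theta$ for all $S\subseteq T_i$ with $|S|>s$; and*

**(B)** *$u_i\ge4\theta$.*

*Then $|\hat f(S)|\ge3\theta$ for every set $S$ with $|S|>s$ that is contained in a term.*

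*Proof.* Let $S\subseteq T_i$. Wherever $f-f_i$ is nonzero, all the variables in $S$ equal 1, so $\chi_S=(-1)^{|S|}$ there. Hence

$$\hat f(S)-\hat f_i(S)=\mathbf E[(f-f_i)\chi_S]=(-1)^{|S|}u_i .$$

If $|S|>s$, this gives $|\hat f(S)|\ge4\theta-\theta$. ∎

## 4 Hypothesis formation

The conclusion of Lemma 2 is all that the learner needs.

**Algorithm Grow** (inputs: an integer $s\ge1$ and $\theta,\epsilon,\delta\in(0,1)$)

1. Draw $\lceil2\theta^{-2}\ln(2^{n+2}/\delta)\rceil$ examples. Write $\tilde f(S)$ for the average of $f(x)\chi_S(x)$ over them, computed only when needed.
2. Let $\mathcal L$ be the list of all sets of size at most $s$. For each $S\in\mathcal L$, including sets appended along the way, and each $v\notin S$, append $S\cup\{v\}$ if it is new and $|\tilde f(S\cup\{v\})|\ge2\theta$. Abort if more than $\theta^{-2}$ sets are appended.
3. Draw $m=\lceil(|\mathcal L|+\ln(2/\delta))/\epsilon\rceil$ fresh examples. Output the OR $h$ of those $x_S$, $S\in\mathcal L$, that vanish on every negative example in this sample.

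**Theorem 3.** *Algorithm Grow runs in time $\mathrm{poly}(n^s,1/\theta,1/\epsilon,\log(1/\delta))$. Suppose $f$ is a monotone DNF with $|\hat f(S)|\ge3\theta$ for every set $S$ with $|S|>s$ that is contained in a term. Then with probability at least $1-\delta$, the output is a monotone DNF with error at most $\epsilon$.*

*Proof.* The list has $O(n^s+\theta^{-2})$ members, and each calls for at most $n$ estimates. This gives the time bound.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $|\tilde f(S)-\hat f(S)|<\theta$ for all $2^n$ sets $S$. Fix a first sample for which this holds. Every appended set has $|\hat f(S)|\ge\theta$, so by Parseval the algorithm does not abort. Every subset $S$ of a term with $|S|>s$ has $|\tilde f(S)|\ge2\theta$. By induction on size, all subsets of terms therefore enter $\mathcal L$. In particular, the terms themselves do.

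A term of $f$ vanishes on every negative example, so Step 3 keeps it. Thus $h$ agrees with $f$ on the whole second sample. There are at most $2^{|\mathcal L|}$ ORs of members of $\mathcal L$. The probability that one with error above $\epsilon$ agrees with $f$ on that sample is at most $2^{|\mathcal L|}e^{-\epsilon m}\le\delta/2$. ∎

## 5 Random monotone DNF

**5.1 The model.** For $k\le n$, a draw from $\mathcal M_n^{t,k}$ is a monotone DNF whose terms $T_1,\dots,T_t$ are independent, uniformly random $k$-subsets of $[n]$. In this section $f$ is drawn from $\mathcal M_n^{t,k}$ with $1\le k\le\sqrt n$, and $i\in[t]$ is fixed. For every fixed set $S$ and every $j$,

$$\Pr[S\subseteq T_j]\le(k/n)^{|S|}. \tag{1}$$

Indeed, this probability is $\prod_{r=0}^{|S|-1}\frac{k-r}{n-r}$ if $|S|\le k$, and is zero otherwise.

**5.2 Probabilistic analysis.** The first lemma supplies condition **(A)**.

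**Lemma 4.** *Let $s\ge1$ and $\theta>0$. The probability that some $S\subseteq T_i$ with $|S|>s$ has $|\hat f_i(S)|\ge\theta$ is at most $\theta^{-2}(k/n)^s$.*

*Proof.* Fix all the terms except $T_i$. This determines $f_i$ and leaves $T_i$ uniform. By Parseval, at most $\theta^{-2}$ sets $S$ with $|S|>s$ have $|\hat f_i(S)|\ge\theta$. By (1), each lies in $T_i$ with probability at most $(k/n)^s$. ∎

The second lemma supplies condition **(B)**.

**Lemma 5.** *Let $K=\exp(2et/2^k)$. For every $\alpha>0$,*

$$\Pr[u_i<\alpha]\le t(k/n)^k+K2^k\alpha .$$

*Proof.* This time fix $T_i$ and leave the other terms random. Put

$$p_j=2^{-|T_j\setminus T_i|}\quad(j\ne i),\qquad W=\prod_{j\ne i}(1+2p_j).$$

By (1), the probability that some other term equals $T_i$ is at most $t(k/n)^k$. Suppose that none does. Then each $p_j\le1/2$, and so $(1-p_j)(1+2p_j)\ge1$. On the subcube $x_{T_i}=1$, the event $x_{T_j}=0$ is decreasing and has probability $1-p_j$. Harris's inequality gives

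$$u_i\ \ge\ 2^{-k}\prod_{j\ne i}(1-p_j)\ \ge\ 2^{-k}/W .$$

It remains to bound the probability that $W>2^{-k}/\alpha$, which we do without conditioning on the terms being distinct. The number $2^kp_j=2^{|T_i\cap T_j|}$ counts the subsets of $T_i$ that lie in $T_j$. So by (1) and $k^2\le n$,

$$\mathbf E[2^kp_j]\le\sum_{S\subseteq T_i}(k/n)^{|S|}=(1+k/n)^k\le e .$$

The $p_j$ are independent, so $\mathbf E[W]\le(1+2e/2^k)^t\le K$. By Markov's inequality, $\Pr[W>2^{-k}/\alpha]\le K2^k\alpha$. ∎

## 6 Proof of Theorem 1

**Theorem 1. [Formally]** *Let $k=\lfloor\log t\rfloor$ and $0<\epsilon,\delta<1$. Then $\mathcal M_n^{t,k}$ is learnable under $U_n$, with a monotone DNF as hypothesis, within the following time bounds.*

1. *If $k^2\le n$, the time is a fixed polynomial in $n$, $t$, $1/\epsilon$ and $1/\delta$.*
2. *If $t=n^{a(n)}$ with $a(n)=O(1)$, and $\delta\ge n^{-c}$ for a constant $c>0$, the time is $\mathrm{poly}(n^{a(n)+c+1},1/\epsilon)$.*

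Part 2 implies the theorem of [JLSW11], whose time bound is $\mathrm{poly}(n^{2a+c+3},(a+c+1)^{\log t},t,1/\epsilon,\log(1/\delta))$.

*Proof.* For part 1, put

$$\theta=\frac{\delta}{10^6\,t^2},$$

and let $s$ be the least positive integer with $n^s\ge\theta^{-6}$. Run Grow with inputs $s,\theta,\epsilon,\delta/2$. Since $n^s\le n\theta^{-6}$, the running time is as claimed. It suffices to show that $f$ violates the hypothesis of Theorem 3 with probability at most $\delta/2$.

If $k\le s$, that hypothesis is vacuous. Otherwise

$$(k/n)^k\le(k/n)^s\le n^{-s/2}\le\theta^3 .$$

Also $2^k\le t<2^{k+1}$, so $K<e^{4e}<10^5$. Apply Lemma 4, and Lemma 5 with $\alpha=4\theta$, to each of the $t$ terms. The probability that **(A)** or **(B)** fails for some $i$ is at most

$$t\left(\theta+t\theta^3+4\cdot10^5\,t\theta\right)\le(2+4\cdot10^5)\,t^2\theta<\delta/2 .$$

When neither fails, Lemma 2 gives the hypothesis of Theorem 3. This proves part 1.

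In part 2 we have $nt/\delta\le n^{a(n)+c+1}$ and $k=O(\log n)$, so part 1 gives the claim for all but finitely many $n$. For the remaining $n$, take $s=n$ instead. The hypothesis of Theorem 3 is then vacuous, and $n^s=O(1)$. ∎

## 7 Discussion

**Other parameter settings.** The choice $k=\lfloor\log t\rfloor$ served only to bound $K$ and $2^k$. For any $k\le\sqrt n$, take $\theta=\delta/(12K2^kt^2)$. The failure probability in Section 6 becomes at most $t(\theta+t\theta^3+4K2^k\theta)\le\delta/2$, and the time becomes $\mathrm{poly}(n,t,2^k,K,1/\epsilon,1/\delta)$. For polynomially bounded $t$, this is $\mathrm{poly}(n,1/\epsilon,1/\delta)$ whenever

$$\log t-\log\log n-O(1)\le k\le O(\log n).$$

This includes the range of term lengths noted in Section 7 of [JLSW11].

The learner need not know $t$ exactly. The proof of Theorem 1 still works if $\theta$ and $s$ are computed from a polynomial upper bound on $t$. If no bound is given, one can double a guess and test each hypothesis on fresh examples, much as in [JLSW11].

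**Relation to previous proofs.** The proof in [JLSW11] verifies five structural conditions, and it relies on [JS06] when $t\le n^{3/2}$. Of the five, only a lower bound on $u_i$ is needed here. An inverse-polynomial bound suffices, which is why Markov's inequality is enough in Lemma 5. Their analysis of covers and of simultaneously satisfied terms (their Lemmas 1–3, 6 and 8) is replaced by our Lemmas 2 and 4. Their clique search and its supporting statements (their Claim 5 and Lemma 9) are replaced by Step 2 of Grow. Unlike both [JLSW11] and [Sel08], we need no high-probability bound on the number of terms that contain a given small set of variables.

We have not optimized the exponent. Our initial sets have size about $12a+6c$, compared with $\lfloor a\rfloor+2$ in [JLSW11], although the factor $(a+c+1)^{\log t}$ disappears. We also do not address Sellie's further results on exact identification and non-monotone formulas.
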